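# SECOND-ORDER MULTIPLIER RULES BETWEEN $C^1$ AND $C^{1,1}$: POLYHEDRALITY AND ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when second order necessary conditions, written with approximate Hessians of the Lagrangian, hold for all multiobjective problems with given cones and a given Jacobian at the solution. The constraints are assumed to vanish there, and the cone of multipliers to be nonzero and pointed. For gradients with a non-Lipschitz modulus of continuity $\omega$, the condition with recession matrices holds if the multiplier cone is polyhedral and $\omega(t)\theta(t)=o(t)$, where $\theta$ is the error bound of the multiplier system. Polyhedrality is always necessary. The growth condition is necessary when the cones and $\omega$ are definable in an o-minimal structure. We also give a similar criterion for a condition without recession matrices, and an exact criterion for $C^1$ data that needs no definability.

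*Key words and phrases.* Efficient solution, approximate Hessian, polyhedral cone, error bound, singularity degree.

## 1. Introduction

Second order necessary conditions usually take the form of a multiplier rule: in each critical direction, some Lagrangian has nonnegative curvature. For general convex cones such rules are known when the data are $C^2$ [1], are $C^{1,1}$ [4], or have a stable derivative at the solution [7]. For $C^1$ data, the results known to us either require polyhedral cones [5, 6, 8] or involve a second order derivative of the whole vector function [6, 7].

In particular, Guerraggio, Luc and Minh [6, Theorem 3.2] obtained a condition in terms of an approximate Hessian of the Lagrangian and its recession matrices. They assumed a polyhedral ordering cone and remarked that this cannot be dropped in general. We have not found the following questions addressed: which cones admit such a rule, and how much smoothness compensates for a curved cone?

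This paper answers them in terms of the cone $N$ of Fritz John multipliers, assumed nonzero and pointed, and its error bound $\theta$. We fix the product $Q$ of the ordering and constraint cones, the Jacobian $J$ at a point where the constraints vanish, and a critical direction.

- The rule with recession matrices holds for all $C^1$ data if and only if $Q+\operatorname{Im}J$ is polyhedral.
- If $N$ is not polyhedral, no non-Lipschitz modulus of continuity of the gradients guarantees the rule. Thus [6, Theorem 3.2] fails for *every* nonpolyhedral ordering cone.
- If $N$ is polyhedral, a modulus $\omega$ guarantees the rule when $\omega(t)\theta(t)=o(t)$. The converse is true for definable $Q$ and $\omega$.

For Hölder moduli, the last condition says that the exponents of the gradient and of the error bound add up to more than one. Through Sturm's error bound [13], this ties the required smoothness to the singularity degree. For unconstrained problems with a unique normalized multiplier, ordered by the cone of positive semidefinite $q\times q$ matrices, the rule holds for $C^{1,\alpha}$ data if $\alpha>1-2^{1-q}$. It can fail at $\alpha=1-2^{1-q}$, even with a quadratic Lagrangian.

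Section 2 contains the definitions and three lemmas. The multiplier rules are proved in Section 3 and their converses in Section 4. Section 5 treats the semidefinite and exponential cones.

## 2. Approximate Hessian matrices and multipliers

Let $L$ be a real $C^1$ function on an open subset of $R^n$. Following Jeyakumar and Luc [9], a closed set $H$ of $n\times n$ matrices is an *approximate Hessian* of $L$ at $x$ if
$$\limsup_{t\downarrow0}\frac{\langle v,\nabla L(x+tw)-\nabla L(x)\rangle}{t}\le\sup_{M\in H}\langle v,Mw\rangle\quad\text{for all }v,w\in R^n.$$
An *approximate Hessian map* $\partial^2L$ assigns such a set to each $x$ near $0$. It is *upper semicontinuous* at $0$ if, for every $\varepsilon>0$, one has $\partial^2L(x)\subseteq\partial^2L(0)+\varepsilon B$ for small $x$. Here $B$ is the closed unit ball. The *recession cone* $A_\infty$ of a set $A$ consists of the limits of sequences $t_ia_i$ with $a_i\in A$ and $t_i\downarrow0$. We write $M(u,u)=\langle u,Mu\rangle$ and use the operator norm for Hessians and Jacobians.

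Let $C\subseteq R^m$ be a closed convex pointed cone with nonempty interior, and let $D\subseteq R^k$ be a closed convex cone. Consider
$$\min f(x)\quad\text{s.t. } g(x)\in-D \tag{CP}$$
near the origin, with $f(0)=0$ and $g(0)=0$. This includes unconstrained problems, and problems with equalities and inequalities once the inactive ones are deleted. The origin is a *local weakly efficient solution* if no feasible $x$ near it has $f(x)\in-\operatorname{int}C$. Put
$$\Phi=(f,g),\qquad Q=C\times D,\qquad J=\nabla\Phi(0),\qquad L_\nu=\langle\nu,\Phi\rangle.$$
Denote the positive polar of $Q$ by $Q'$. The multiplier cone and its negative polar are
$$N=\{\nu\in Q':J^T\nu=0\},\qquad K=\operatorname{cl}(\operatorname{Im}J-Q).$$
A unit vector $u$ is *critical* if $Ju\in-Q$. We consider two rules in such a direction.

**(R1)** There is $\nu\in N\setminus\{0\}$ such that, for every approximate Hessian map $\partial^2L_\nu$ that is upper semicontinuous at $0$,
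$$M(u,u)\ge0\quad\text{for some }M\in\overline{\operatorname{co}}\,\partial^2L_\nu(0)\cup\big((\operatorname{co}\partial^2L_\nu(0))_\infty\setminus\{0\}\big).$$

**(R2)** There is $\nu\in N\setminus\{0\}$ such that $\sup_{M\in H}M(u,u)\ge0$ for every approximate Hessian $H$ of $L_\nu$ at $0$.

Rule (R1) is the alternative of [6], with a multiplier that also satisfies the first order condition. Rule (R2) uses neither semicontinuity nor recession matrices.

From now on $Q$, $J$ and a critical $u$ are fixed. A rule is *valid* in a class of functions if it holds for every $\Phi$ in that class such that $\Phi(0)=0$, $\nabla\Phi(0)=J$ and the origin is a local weakly efficient solution.

A *modulus* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$ and for which $\omega(t)/t$ is nonincreasing. Such a function is subadditive. It is *non-Lipschitz* if $\omega(t)/t\to\infty$ as $t\downarrow0$. The class $C^{1,\omega}$ consists of the functions satisfying $\|\nabla\Phi(x)-\nabla\Phi(y)\|\le c\,\omega(\|x-y\|)$ near $0$ for some $c$. We write $C^{1,\alpha}$ when $\omega(t)=t^\alpha$.

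The error bound of the multiplier system is measured by
$$\theta(s,t)=\max\{\operatorname{dist}(\mu,N):\mu\in Q',\ \|\mu\|\le1,\ |\langle\mu,Ju\rangle|\le s,\ \|J^T\mu\|\le t\}.$$
The function $\theta(t):=\theta(t,t)$ is independent of $u$ and dominates $\theta(s,t)$. By compactness it tends to $0$ with $t$. Rescaling $\mu$ gives
$$\operatorname{dist}(\mu,N)\le\theta(s,t)\Big(1+\frac{|\langle\mu,Ju\rangle|}{s}+\frac{\|J^T\mu\|}{t}\Big)\quad\text{for }\mu\in Q'\cap B. \tag{1}$$
Recall that $\operatorname{dist}(\mu,N)=\max\{\langle\mu,z\rangle:z\in K\cap B\}$. If $N$ is polyhedral, then so is $K$, and the finitely many vertices $z_l$ of $K\cap[-1,1]^{m+k}$ satisfy
$$\operatorname{dist}(\mu,N)\le\max_l\langle\mu,z_l\rangle\quad\text{for all }\mu. \tag{2}$$

The first lemma isolates an argument of [6].

**Lemma 2.1.** *Let $\Phi$ be $C^1$ and $\nu\in N\setminus\{0\}$. Suppose that, for some $t_i\downarrow0$ and $u_i\to u$,*
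$$\liminf_{i\to\infty}L_\nu(t_iu_i)/t_i^2\ge0. \tag{3}$$
*Then (R1) holds with this $\nu$. If $u_i=u$ for all $i$, so does (R2).*

*Proof.* Write $L=L_\nu$, so that $L(0)=0$ and $\nabla L(0)=0$. Suppose that an upper semicontinuous map $\partial^2L$ violates (R1). Then there is $c>0$ with
$$M(u,u)\le-c(1+\|M\|)\quad\text{for all }M\in\partial^2L(0).$$
Otherwise we could find $M_i\in\partial^2L(0)$ with $M_i(u,u)>-(1+\|M_i\|)/i$. A cluster point of $M_i$, or of $M_i/\|M_i\|$ if $\|M_i\|\to\infty$, would then satisfy the inequality in (R1).

By upper semicontinuity, $M(w,w)\le-c/2$ for all $M\in\partial^2L(x)$, provided $x$ is near $0$ and $w$ is near $u$. The continuous function $t\mapsto\langle\nabla L(tw),w\rangle$ therefore has upper right Dini derivative at most $-c/2$. Hence $L(tw)\le-ct^2/4$ for small $t>0$, uniformly for $w$ near $u$. This contradicts (3).

If $\sup_{M\in H}M(u,u)<-c<0$ for an approximate Hessian $H$ at $0$, then $\langle\nabla L(tu),u\rangle\le-ct$ for small $t>0$. This contradicts (3) with $u_i=u$. □

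If $N$ contains a line $R\nu$, then one of $\pm\nu$ satisfies (3) with $u_i=u$, and both rules are trivial.

**Lemma 2.2.** *Let $G$ be continuous near $0$ and $C^2$ off $0$, and put $r=\|x\|$. If $\nabla G(x)=O(\omega(r))$ and $\nabla^2G(x)=O(\omega(r)/r)$, then $G\in C^{1,\omega}$ and $\nabla G(0)=0$.*

*Proof.* The first bound shows that $G$ is $C^1$ with $\nabla G(0)=0$. Let $\|y\|\le\|x\|=r$ and $d=\|x-y\|$. If $d\ge r/2$, that bound gives $\nabla G(x)-\nabla G(y)=O(\omega(d))$. If $d<r/2$, we integrate the second bound along $[x,y]$ and use $d\,\omega(r/2)/(r/2)\le\omega(d)$. □

The next lemma is a form of Klee's characterization of polyhedra [10]. We include a proof.

**Lemma 2.3.** *A closed convex cone $P\subseteq R^p$ is polyhedral if $P+Rz$ is closed for every $z\in P$.*

*Proof.* We use induction on $p$. If $P$ contains a line, we factor out its lineality space and apply the induction hypothesis.

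Let $P$ be pointed and let $z\in P$ be a unit vector. The cone $P_z=P+Rz$ contains a line. It inherits the hypothesis, because $P_z+Ry=P+R(z+y)$ for $y\in P$. Thus $P_z$ is polyhedral.

Each $w\in P_z$ satisfies $z+sw\in P$ for small $s>0$. Applying this to the vertices of $P_z\cap[-1,1]^p$, we find $\varepsilon>0$ with $z+(P_z\cap2\varepsilon B)\subseteq P$. If $y\in P$ and $\|y-z\|\le\varepsilon$, it follows that $y\pm\varepsilon z\in P$. Such a $y$ can span an extreme ray only if $y\in Rz$. By compactness of the unit sphere, $P$ has finitely many extreme rays. □

## 3. Necessary conditions

We first produce an approximate multiplier. Its violation of the first order condition is compensated by a gain in the second order inequality.

**Lemma 3.1.** *Let $\Phi$ be $C^1$ and let the origin be a local weakly efficient solution. For all small $t>0$ and all $\delta\in(0,1]$, there are a point $x$ with $\|x-tu\|\le\delta t$ and a unit vector $\mu\in Q'$ such that*
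$$\langle\mu,\Phi(x)-Jx\rangle\ge t|\langle\mu,Ju\rangle|+\delta t\|J^T\mu\|. \tag{4}$$

*Proof.* Fix $\bar y\in\operatorname{int}C\times\{0\}$ and $\varepsilon>0$, and let $X=tu+\delta tB\subseteq 2tB$. Weak efficiency gives $\Phi(x)+\varepsilon\bar y\notin-Q$ for $x\in X$. The projection of this vector onto $Q'$ is therefore nonzero. Normalizing it, we obtain a continuous map $\mu_\varepsilon:X\to Q'$ with
$$\|\mu_\varepsilon(x)\|=1,\qquad\langle\mu_\varepsilon(x),\Phi(x)+\varepsilon\bar y\rangle>0.$$

We now use the standard existence argument for variational inequalities. By Brouwer's theorem, the map $x\mapsto\operatorname{proj}_X(x-J^T\mu_\varepsilon(x))$ has a fixed point $x$. With $\mu=\mu_\varepsilon(x)$, this point minimizes $\langle J^T\mu,\cdot\rangle$ over $X$. Hence
$$\langle\mu,Jx\rangle=t\langle\mu,Ju\rangle-\delta t\|J^T\mu\|.$$
Since $\langle\mu,Ju\rangle\le0$, inequality (4) holds up to the error $\varepsilon\|\bar y\|$. Let $\varepsilon\downarrow0$ and take a cluster point of $(x,\mu)$. □

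Taking $\delta=1$ and letting $t\downarrow0$ recovers the Fritz John condition $N\ne\{0\}$.

**Theorem 3.2.** *Let $N$ be polyhedral and let $\omega$ be a non-Lipschitz modulus.*

(i) *Rule (R1) is valid in $C^{1,\omega}$ if*
$$\omega(t)\,\theta(t)=o(t)\quad\text{as }t\downarrow0. \tag{5}$$

(ii) *Rule (R2) is valid in $C^{1,\omega}$ if*
$$\omega(t)\,\theta(t,\omega(t))=o(t)\quad\text{as }t\downarrow0. \tag{6}$$

*Proof.* Put $\sigma=t$ in case (i) and $\sigma=\omega(t)$ in case (ii). Set
$$\eta=\omega(t)\theta(t,\sigma)/t,\qquad\varepsilon=\sqrt\eta+t,\qquad\delta=\varepsilon t/\sigma.$$
All three quantities tend to $0$ with $t$. Let $\rho(x)=\Phi(x)-Jx$. There is $c>0$ such that, for small $t$,
$$\|\nabla\rho(x)\|\le c\,\omega(t),\qquad\|\rho(x)\|\le c\,t\,\omega(t)\qquad\text{whenever }\|x\|\le2t.$$

Take $x=x_t$ and $\mu$ from Lemma 3.1, and put $a=|\langle\mu,Ju\rangle|/t+\|J^T\mu\|/\sigma$. By (4),
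$$\varepsilon t^2a\le\langle\mu,\rho(x_t)\rangle\le c\,t\,\omega(t).$$
Let $\nu_t$ be the projection of $\mu$ onto $N$. By (1),
$$\|\mu-\nu_t\|\le\theta(t,\sigma)(1+a)\le\theta(\sigma)+c\eta/\varepsilon\to0.$$
Thus $\|\nu_t\|\to1$. Since $J^T\nu_t=0$, and since $\varepsilon\ge c\eta$ for small $t$, the same estimates give
$$L_{\nu_t}(x_t)=\langle\nu_t,\rho(x_t)\rangle\ge\varepsilon t^2a-c\eta t^2(1+a)\ge-c\eta t^2. \tag{7}$$

Choose finitely many unit vectors generating $N$. For small $t$, the vector $\nu_t$ is a nonnegative combination of them with coefficient sum at least $1/2$. By (7), one generator $\nu$ satisfies $L_\nu(x_t)\ge-2c\eta t^2$. The same generator works along a sequence $t_i\downarrow0$. Since $x_t/t\to u$, we obtain (3), and hence (R1).

In case (ii) we also have
$$|L_\nu(x_t)-L_\nu(tu)|\le c\,\omega(t)\,\delta t=c\varepsilon t^2.$$
So (3) holds with $u_i=u$, and (R2) follows. □

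**Corollary 3.3.** *If $Q+\operatorname{Im}J$ is polyhedral, in particular if $Q$ is polyhedral, then (R1) is valid in $C^1$.*

*Proof.* In this case $K=\operatorname{Im}J-Q$ and $N$ are polyhedral. Write the vectors in (2) as $z_l=Jw_l-y_l$ with $y_l\in Q$. For $\mu\in Q'$ we have $\langle\mu,z_l\rangle\le\|w_l\|\|J^T\mu\|$. Thus $\theta(t)=O(t)$, and (5) holds for every modulus. Finally, each $C^1$ function belongs to $C^{1,\omega}$ for some non-Lipschitz $\omega$: add $\sqrt t$ to a concave modulus of continuity of its gradient on a ball. □

**Remark 3.4.** For $\omega(t)=t$, the proof of Theorem 3.2 does not need polyhedrality. Indeed, $\eta=\theta(t)\to0$ and $\rho(x_t)=O(t^2)$, so we may replace $\nu_t$ in (7) by a cluster point at a cost of $o(t^2)$. Both rules therefore hold for $C^{1,1}$ data and arbitrary cones, in agreement with [4, 7]. In particular, the smooth counterexample mentioned in [6] after Theorem 3.2 cannot concern these rules, in which the multiplier may depend on $u$.

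## 4. Converse results

Throughout this section $N$ is nonzero and pointed. As we have seen, the other cases are vacuous or trivial. Fix a vector $e$ with
$$\langle\nu,e\rangle\le-\|\nu\|\quad\text{for all }\nu\in N.$$
We write $r=\|x\|$. All our counterexamples satisfy
$$\Phi(x)\notin-Q\quad\text{for all small }x\ne0, \tag{8}$$
so the origin is even a locally unique efficient solution. By homogeneity it suffices to check that the rules fail for unit multipliers.

**Theorem 4.1.** *If $N$ is not polyhedral and $\omega$ is any non-Lipschitz modulus, then neither (R1) nor (R2) is valid in $C^{1,\omega}$.*

*Proof.* The cone $K$ is not polyhedral. By Lemma 2.3 there are $z\in K$ and $a\in\operatorname{cl}(K+Rz)\setminus(K+Rz)$. In particular $\tau z+a\notin K$ for every $\tau$. Choose a smooth positive function $A$ with $A(\tau)\operatorname{dist}(\tau z+a,K)>\|e\|$, and put
$$Z(\tau)=A(\tau)(\tau z+a)+e,\qquad\tau\ge0.$$
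Then $Z(\tau)\notin K$.

Let $\nu\in N$ be a unit vector. Either $\langle\nu,z\rangle<0$, or $\langle\nu,z\rangle=0$ and consequently $\langle\nu,a\rangle\le0$. In both cases $\langle\nu,Z(\tau)\rangle\le-1$ once $\tau$ exceeds a threshold depending on $\nu$.

We now run along $Z$ slowly. There is a smooth function $\tau(s)\to\infty$ such that $Y(r)=Z(\tau(\log(1/r)))$ satisfies
$$\|Y(r)\|\le\omega(r)/r,\qquad rY'(r)\to0,\qquad r^2Y''(r)\to0\quad\text{as }r\downarrow0. \tag{9}$$
To construct it, let $\tau$ rise from $j$ to $j+1$ on an interval $[s_j,s_{j+1}]$, following a rescaled fixed smooth profile that is constant near its ends. Since $e^s\omega(e^{-s})$ increases to infinity, we may take $s_j$ so large that this function exceeds $\max_{[j,j+1]}\|Z\|$ for $s\ge s_j$. We may also take the intervals so long that the first two derivatives of $Z\circ\tau$ tend to $0$. This gives (9).

Define
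$$\Phi(x)=Jx+r^2Y(r),\qquad\Phi(0)=0.$$
By (9) and Lemma 2.2, $\Phi\in C^{1,\omega}$ and $\nabla\Phi(0)=J$. Since $Y(r)\notin K$, $K+\operatorname{Im}J=K$ and $-Q\subseteq K$, condition (8) holds.

For a unit $\nu\in N$ we have $L_\nu(x)=\psi(r)$, where $\psi(r)=r^2\langle\nu,Y(r)\rangle$. By (9), both $\psi''(r)$ and $\psi'(r)/r$ equal $2\langle\nu,Y(r)\rangle+o(1)$. Hence, for small $x\ne0$, the matrices $\nabla^2L_\nu(x)$ and $(\psi'(r)/r)I$ belong to the closed convex set
$$H=\{-\lambda I+E:\lambda\ge2,\ \|E\|\le1\}.$$
As $\nabla L_\nu(x)=(\psi'(r)/r)x$, the set $H$ is an approximate Hessian at the origin as well as at nearby points. The constant map $x\mapsto H$ is upper semicontinuous. We have $M(u,u)\le-1$ on $H$, and $H_\infty=\{-\lambda I:\lambda\ge0\}$. Both rules therefore fail. □

**Corollary 4.2.** *For every nonpolyhedral ordering cone $C$ and every non-Lipschitz modulus $\omega$, the conclusion of [6, Theorem 3.2] fails for some unconstrained problem with $f\in C^{1,\omega}$.*

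*Proof.* Apply the preceding construction with $Q=C$ and $J=0$, so that $N=C'$. Every pair $(u,v)$ is second order tangent to the feasible set, and every Lagrangian has zero gradient at $0$. The conclusion of that theorem then reduces to the alternative in (R1). □

We turn to the growth conditions.

**Lemma 4.3.** *Let $\omega$ be a non-Lipschitz modulus, $z\in K$ and $c>0$. Suppose that for every small $t>0$ there is $\mu_t\in Q'$ with*
$$\|\mu_t\|\le2,\qquad|\langle\mu_t,Ju\rangle|\le t,\qquad\|J^T\mu_t\|\le\sigma(t), \tag{10}$$
$$\omega(t)\langle\mu_t,z\rangle\ge ct. \tag{11}$$

(i) *If $\sigma(t)=t$, then (R1) is not valid in $C^{1,\omega}$.*

(ii) *If $\sigma=\omega$ and $\langle\mu_t,e\rangle\le-1/2$, then (R2) is not valid in $C^{1,\omega}$.*

*Proof.* Choose an orthonormal basis $a_1,\dots,a_n$ with $\langle a_j,u\rangle\ne0$ for all $j$. Put
$$W(s)=\int_0^{|s|}\omega(t)\,dt,\qquad V(x)=\sum_jW(\langle a_j,x\rangle).$$
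Both functions are convex and of class $C^{1,\omega}$, with zero gradient at $0$. From $W(s)\ge|s|\omega(|s|)/2$ we obtain $V(x)\ge r\omega(r)/(2n)$. We shall take
$$\Phi(x)=Jx+\kappa V(x)z+(r^2+\chi(x))e$$
with a large constant $\kappa$ and a suitable real function $\chi$. For a unit $\nu\in N$,
$$L_\nu=-\beta V-\beta'(r^2+\chi),\quad\text{where }\beta=-\kappa\langle\nu,z\rangle\ge0,\ \ \beta'=-\langle\nu,e\rangle\ge1. \tag{12}$$

(i) Let $\chi=0$. For small $x\neq 0$,
$$\langle\mu_r,\Phi(x)\rangle\ge\Big(-1+\frac{\kappa c}{2n}-2\|e\|\Big)r^2.$$
This is positive for large $\kappa$, so (8) holds.

Since $W'$ is nondecreasing, every difference quotient of $\nabla L_\nu$ in a direction $w$ equals $Mw$ for some $M$ in
$$H=\Big\{-2\beta'I-\sum_js_ja_ja_j^T:s_j\ge0\Big\}.$$
Thus $x\mapsto H$ is a constant approximate Hessian map. The set $H$ is closed and convex, and $M(u,u)\le-2$ on it. By the choice of the basis, $M(u,u)<0$ also holds on $H_\infty\setminus\{0\}$. Hence (R1) fails.

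(ii) We first smooth the family $\mu_t$. Take a smooth $\varphi\ge0$ supported in $[1/2,2]$ with $\sum_{j\in\mathbb Z}\varphi(2^jr)=1$ for $r>0$. For small $r$ put
$$\mu(r)=\sum_j\varphi(2^jr)\mu_{2^{-j}}\in Q'.$$
Only indices with $r/2\le2^{-j}\le2r$ contribute. Since $t/\omega(t)$ is nondecreasing,
$$\|\mu(r)\|\le2,\quad\langle\mu(r),e\rangle\le-\tfrac12,\quad|\langle\mu(r),Ju\rangle|\le2r,\quad\omega(r)\langle\mu(r),z\rangle\ge\tfrac{cr}2.$$
Moreover, $\mu^{(i)}(r)=O(r^{-i})$ and $J^T\mu^{(i)}(r)=O(\omega(r)r^{-i})$ for $i=0,1,2$. Define
$$\chi(x)=-\frac{\langle J^T\mu(r),\,x-\langle x,u\rangle u\rangle}{\langle\mu(r),e\rangle},\qquad\chi(0)=0.$$
By Lemma 2.2, $\chi\in C^{1,\omega}$ and $\nabla\chi(0)=0$. The term $\chi e$ cancels the part of $\langle\mu(r),Jx\rangle$ transverse to $u$, so that
$$\begin{aligned}\langle\mu(r),\Phi(x)\rangle&=\langle x,u\rangle\langle\mu(r),Ju\rangle+\kappa V(x)\langle\mu(r),z\rangle+r^2\langle\mu(r),e\rangle\\&\ge\Big(-2+\frac{\kappa c}{4n}-2\|e\|\Big)r^2.\end{aligned}$$
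Thus (8) holds for large $\kappa$.

The function $\chi$ vanishes on $Ru$. By (12) and the convexity of $V$,
$$\langle\nabla L_\nu(tu),u\rangle/t\le-2\quad\text{for small }t\ne0. \tag{13}$$
It follows that $H=\{M:M(u,u)\le-2\}$ is an approximate Hessian of $L_\nu$ at $0$. Indeed, $\sup_{M\in H}\langle v,Mw\rangle$ is infinite unless $vw^T=\lambda uu^T$ with $\lambda\ge0$. In that case it equals $-2\lambda$, and the defining inequality follows from (13). Hence (R2) fails. □

**Theorem 4.4.** *Rule (R1) is valid in $C^1$ if and only if $Q+\operatorname{Im}J$ is polyhedral.*

*Proof.* By Corollary 3.3 and Theorem 4.1, it remains to show that the rule fails when $\operatorname{Im}J-Q$ is not closed. Take $z\in K\setminus(\operatorname{Im}J-Q)$ and put
$$h(t)=\max\{\langle\mu,z\rangle:\mu\in Q'\cap B,\ \|J^T\mu\|\le t\}.$$
This function is concave and nondecreasing, and $0\le h(t)\le\|z\|\theta(t)\to0$.

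We claim that $h(t)/t\to\infty$ as $t\downarrow0$. Otherwise concavity gives $h(t)\le bt$ for some $b$ and all $t$, so $\langle\mu,z\rangle\le b\|J^T\mu\|$ on $Q'$. The closed convex set $J(bB)-Q$ has support function $b\|J^T\mu\|$ on $Q'$ and $+\infty$ elsewhere. It would therefore contain $z$, a contradiction.

Consequently $\omega(t)=t/h(t)$, with $\omega(0)=0$, is a non-Lipschitz modulus. The maximizers defining $h(t)$ satisfy (10) with $\sigma(t)=t$, and (11) with $c=1$. Lemma 4.3(i) completes the proof. □

For the last theorem, recall that a function $(0,t_0)\to R$ definable in an o-minimal expansion of the real field is monotone near $0$, and so has a limit in $[-\infty,\infty]$ there [2, Chapter 3]. The real exponential field is o-minimal [14]. Semialgebraic cones, the exponential cone and the functions $t^\alpha$ are all definable in it.

**Theorem 4.5.** *Suppose that $Q$ and a non-Lipschitz modulus $\omega$ are definable in the same o-minimal expansion of the real field. Then:*

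(i) *(R1) is valid in $C^{1,\omega}$ if and only if $N$ is polyhedral and (5) holds;*

(ii) *(R2) is valid in $C^{1,\omega}$ if and only if $N$ is polyhedral and (6) holds.*

*Proof.* Let $\sigma(t)=t$ in case (i) and $\sigma=\omega$ in case (ii). By Theorems 3.2 and 4.1, we may assume that $N$ is polyhedral and that
$$\eta(t)=\omega(t)\theta(t,\sigma(t))/t$$
does not tend to $0$. In particular $J\ne0$. We shall verify the hypotheses of Lemma 4.3.

We first find $c_1>0$ such that each $\mu\in Q'$ admits a unit $\nu\in N$ with
$$\operatorname{dist}(\mu+\nu,N)\ge c_1\operatorname{dist}(\mu,N). \tag{14}$$
If the projection of $\mu$ onto $N$ is nonzero, take its normalization as $\nu$. The two distances are then equal. Otherwise $\mu\in K\cap Q'$. On this closed cone $J^T$ vanishes only at $0$, so $\|J^T\mu\|\ge c_2\|\mu\|$ for a fixed $c_2>0$. Any unit $\nu\in N$ then satisfies
$$\|J\|\operatorname{dist}(\mu+\nu,N)\ge\|J^T\mu\|\ge c_2\operatorname{dist}(\mu,N).$$
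This proves (14).

Let $\Gamma_t$ be the compact set of vectors in $Q'$ that satisfy (10) and have inner product at most $-1/2$ with $e$. Take $\mu$ attaining $\theta(t,\sigma(t))$, and take $\nu$ from (14). Since
$$\langle\mu+\nu,e\rangle\le\|e\|\theta(\sigma(t))-1,$$
we have $\mu+\nu\in\Gamma_t$ for small $t$. By (2) and (14), the finitely many functions
$$\phi_l(t)=\frac{\omega(t)}t\max_{\xi\in\Gamma_t}\langle\xi,z_l\rangle$$
satisfy $\max_l\phi_l(t)\ge c_1\eta(t)$. One of them therefore has a positive upper limit at $0$. Being definable, it is bounded below by a positive constant near $0$. Its maximizers satisfy the hypotheses of Lemma 4.3 with $z=z_l$. □

## 5. Examples

Let $0<\alpha<1$, let $N$ be polyhedral, and suppose that $\theta(t)=O(t^\gamma)$. By Theorem 3.2, rule (R1) is valid in $C^{1,\alpha}$ when $\alpha+\gamma>1$, and rule (R2) is valid when $\alpha(1+\gamma)>1$.

**Example 5.1 (semidefinite cone).** Consider unconstrained problems ordered by the cone $S^q_+$ of positive semidefinite matrices, $q\ge2$, with the trace inner product. Sturm [13] proved the following error bound (see also [12]). For a linear subspace $\mathcal L$ there is $c>0$ such that
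$$\operatorname{dist}(X,S^q_+\cap\mathcal L)\le c\operatorname{dist}(X,\mathcal L)^{2^{-d}}\quad\text{for all }X\in S^q_+\cap B.$$
Here $d\le q-1$ is the singularity degree of the system, which counts facial reduction steps [3]. Taking $\mathcal L=\ker J^T$, we conclude for polyhedral $N$ that
$$\text{(R1) is valid if }\alpha>1-2^{-d},\qquad\text{(R2) is valid if }\alpha>\frac1{1+2^{-d}}.$$

The bounds obtained with $d=q-1$ are sharp. To see this, we use a chain of equations of the kind introduced in [13]. Let $e_1,\dots,e_q$ be the standard basis and let $E_{ij}=(e_ie_j^T+e_je_i^T)/2$. For $x\in R^q$ put
$$Jx=x_1E_{11}+\sum_{j=2}^{q-1}x_j(E_{jj}-E_{j-1,q}),\qquad u=e_q,\qquad\gamma=2^{1-q}.$$
A multiplier $X$ satisfies $X_{11}=0$ and $X_{jj}=X_{j-1,q}$ for $2\le j\le q-1$. Its first $q-1$ rows vanish one after another, so $N=R_+E_{qq}$.

For $0<t\le1$ let $w=(t^{1/2},t^{1/4},\dots,t^\gamma,1)$. Then
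$$J^T(ww^T)=te_1,\qquad\|ww^T\|\le q,\qquad\operatorname{dist}(ww^T,N)\ge t^\gamma.$$
Thus $\theta(t)$ has exact order $t^\gamma$. Since $Ju=0$, we also have $\theta(s,t)=\theta(t)$. By Theorem 4.5, rule (R1) is valid exactly for $\alpha>1-\gamma$, and rule (R2) exactly for $\alpha>1/(1+\gamma)$. For $q=2$, which is the three-dimensional Lorentz cone, the thresholds are $1/2$ and $2/3$.

At the first threshold there is an explicit counterexample:
$$f(x)=Jx+3\|x\|^{2-\gamma}E_{q-1,q}-\|x\|^2E_{qq}.$$
This function is of class $C^{1,1-\gamma}$. With $t=\|x\|>0$ we have
$$w^Tf(x)w=x_1t+2t^2>0,$$
so the origin is a locally unique efficient solution. Yet its only normalized Lagrangian is $-\|x\|^2$.

The same failure occurs in scalar optimization. Minimize $s$ subject to $f(x)-sI\in-S^q_+$. The origin is a strict local minimizer, Robinson's constraint qualification holds, the multiplier is unique, and the Lagrangian is again $-\|x\|^2$.

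**Example 5.2 (exponential cone).** Let $n=1$, let there be no constraints, and define $C$ by
$$C'=\operatorname{cl}\{(a,b,c):b>0,\ c\ge b\exp(a/b)\}.$$
Take $Jx=(0,0,x)$ and $u=-1$. Then $N=\{(a,0,0):a\le0\}$ is a ray. Logarithmic error bounds for this cone were found in [11], and the one needed here can be computed directly.

Let $(a,b,c)\in C'\cap B$ with $c\le t$. Then $a\le t$. If $b>0$, then also $\exp(-2/b)\le b\exp(-1/b)\le t$, so $b\le2/\log(1/t)$. Conversely, for small $t$ the vector $\frac12(-1,b,bt)$ with $b=1/\log(1/t)$ is admissible in the definition of $\theta(t)$. Hence $\theta(t)$ has exact order $1/\log(1/t)$.

Rule (R1) is therefore valid when $\omega(t)=o(t\log(1/t))$, and it is not valid when $\omega(t)=t\log(1/t)$ near $0$. In particular, although the normalized multiplier is unique, no Hölder exponent below one suffices.
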